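\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\var}{\operatorname{var}}

\title{On the Local Power of Cram\'er-von Mises Tests for Conditional Moment Inequalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorems of \citet{a18} for Cram\'er-von Mises (CvM) statistics in set identified conditional moment inequality models. One argument covers bounded weights, truncated variance weights and kernel estimates. It applies Bernstein's inequality to one instrument at a time, so no uniform convergence theory is needed and the original covering number assumption can be dropped. Two positivity conditions that are implicit in the original proof are stated, and examples show that the results fail without them.
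\end{abstract}

\section{Introduction}

This paper concerns the power of tests of the hypothesis
\begin{align*}
E(m(W_i,\theta)|X_i)\ge 0\quad\text{a.s.},
\end{align*}
where $m=(m_1,\ldots,m_{d_Y})'$ is known, $X_i\in\R^d$, and $(X_i,W_i)$, $i=1,\ldots,n$, is an iid sample from a fixed distribution. Suppose that the hypothesis holds at $\theta_0$ and binds at finitely many values of $X_i$. At a nearby value $\theta_n\to\theta_0$, it can fail only close to those points. \citet{a18} showed that, when $\theta_n$ converges at the right rate, a scaled CvM statistic has an explicit nonrandom limit. This determines the local power of the test, and underlies his finding that Kolmogorov-Smirnov (KS) tests detect closer alternatives. His result has three versions, one for each form of the statistic (Theorems 4.1, 4.3 and 4.5; I use the numbering of the arXiv version).

I prove the three versions together. The main simplification is that the sample moments and estimated weights need not be accurate for all instruments at once. A CvM statistic is an integral, so it suffices to bound the error for each instrument and integrate the bound.

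The rest of this section introduces the statistics and reviews earlier work. Section \ref{intuition_sec} outlines the argument. Section \ref{assump_sec} lists the assumptions and explains where the original statements need correction. Section \ref{results_sec} states the theorems, and Section \ref{conclusion_sec} offers closing remarks. The complete proof is in Appendix \ref{proof_sec}, and two counterexamples are in Appendix \ref{example_sec}.

\subsection{Definition of the Statistics}

Let $E_n$ denote the sample mean, let $|t|_-=\max\{-t,0\}$, and fix $1\le p<\infty$. The instruments are the functions $g_{x,h}(y)=K((y-x)/h)$, where $K$ is a kernel, $x\in\R^d$ and $h>0$. Given a measure $\mu$ on the pairs $(x,h)$, the instrument based statistics are
\begin{align*}
T_{\text{bdd}}(\theta)&=\Big[\sum_j\int |E_nm_j(W_i,\theta)g_{x,h}(X_i)|_-^p\,d\mu(x,h)\Big]^{1/p},\\
T_{\text{var}}(\theta)&=\Big[\sum_j\int \Big|\frac{E_nm_j(W_i,\theta)g_{x,h}(X_i)}{\hat\sigma_j(\theta,x,h)\vee\sigma_n}\Big|_-^p\,d\mu(x,h)\Big]^{1/p}.
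\end{align*}
Here $\hat\sigma_j^2(\theta,x,h)$ is the sample variance, with divisor $n$, of $m_j(W_i,\theta)g_{x,h}(X_i)$, and $\sigma_n\to0$ is a truncation level. Given a bandwidth $h_n\to0$ and weights $\omega_j\ge0$, the kernel based statistic is
\begin{align*}
T_{\text{kern}}(\theta)=\Big[\sum_j\int \Big|\frac{E_nm_j(W_i,\theta)g_{x,h_n}(X_i)}{E_ng_{x,h_n}(X_i)}\,\omega_j(\theta,x)\Big|_-^p\,dx\Big]^{1/p},
\end{align*}
with $0/0=0$. I write $S_n$ for whichever of $\sqrt n\,T_{\text{bdd}}(\theta_n)$, $\sqrt n\,T_{\text{var}}(\theta_n)$ and $(nh_n^d)^{1/2}T_{\text{kern}}(\theta_n)$ is under discussion. The test rejects when $S_n$ exceeds a critical value $\hat c_n$.

\subsection{Related Literature}

Instrument based CvM tests are developed by \citet{as13}, and kernel based ones by \citet{lsw13,lsw18}. \citet{clr13} give examples of local alternatives against which a CvM test has only trivial power. Power results for KS statistics are in \citet{a14,a15}.

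The only earlier proof I know of the theorems below is that of \citet{a18}. It uses twelve lemmas (B.1--B.3 and D.1--D.9), and rests on a uniform bound for weighted empirical processes taken from \citet{a14}, which builds on \citet{p84}. Several of his ideas are retained here: the comparison of the statistic with its population counterpart, the rescaling around the points where the inequality binds, the decomposition of the sample variance, and the use of Bernstein's inequality with Fubini's theorem. The observation that slack inequalities have diverging standardized means, and so drop out of an integral statistic, is also well known; see \citet{lsw10}, \citet{as13} and \citet{lsw18}.

What this paper adds is two inequalities. The pointwise bound (\ref{key_eq}) replaces every use of uniform convergence. The lower bound in Lemma \ref{lower_lemma} shows that the standardized means diverge, and also confines their negative part to a small region, a step that the original proof asserts without argument. It handles unequal smoothness exponents at no extra cost.

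\section{Intuition for the Proof}\label{intuition_sec}

Ignore estimation of the weights for the moment. For each instrument, the standardized sample moment is $b+Z$, where $b$ is nonrandom and $Z$ has bounded moments of all orders. The negative parts of $b+Z$ and $b$ differ by at most $|Z|I(|Z|>b)$. For a fixed instrument, $b\to+\infty$, because the conditional mean at $\theta_0$ is positive outside a finite set. By dominated convergence, the noise then makes no contribution to the integral. An estimated weight is inaccurate with probability smaller than any power of $1/n$, while the standardized moment is never larger than a multiple of $n$. So estimation of the weights makes no contribution either.

This leaves the integral of $|b|_-^p$, which need not vanish. If $\theta_n-\theta_0$ is of order $\delta^\gamma$, and the conditional mean grows like $\|y-x_k\|^\gamma$ near a zero $x_k$, then $b$ can be very negative when $\|x-x_k\|+h$ is of order $\delta$. Magnifying this region by $1/\delta$ and using dominated convergence again gives the limit.

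\section{Assumptions}\label{assump_sec}

\subsection{Assumptions on the Statistics}

\begin{assumption}\label{kernel_assump}
The kernel $K$ is measurable, bounded and nonnegative, $\int K>0$, and $K(z)=0$ for $\|z\|>R$, where $R<\infty$.
\end{assumption}

\begin{assumption}\label{mu_assump}
The support of $\mu$ is bounded, and $d\mu=f_\mu(x,h)\,dx\,dh$ for a bounded continuous function $f_\mu$ on $\R^d\times[0,\infty)$.
\end{assumption}

\subsection{Conditions on the Distribution of the Data}

Let $\bar m_j(\theta,y)$ and $s_j^2(\theta,y)$ be the mean and variance of $m_j(W_i,\theta)$ given $X_i=y$.

\begin{assumption}\label{dgp_assump}
The functions $\bar m_j(\theta_0,\cdot)$ are nonnegative, and their zeros form a finite set $\X_0=\{x_1,\ldots,x_\ell\}$. Put $J(k)=\{j:\bar m_j(\theta_0,x_k)=0\}$. Each $x_k$ has a neighborhood $B_k$ such that the following hold for $\theta$ near $\theta_0$.
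\begin{itemize}
\item[i.)] For a constant $\eta>0$, $\bar m_j(\theta,y)>\eta$ if $y\notin\bigcup_kB_k$, or if $y\in B_k$ and $j\notin J(k)$.
\item[ii.)] If $j\in J(k)$, then $\bar m_j(\theta_0,\cdot)$ is continuous on the closure $\overline B_k$ and, as $y\to0$,
\begin{align*}
\bar m_j(\theta_0,x_k+y)=\Psi_{jk}(y)+o(\|y\|^{\gamma(j,k)}),\qquad
\Psi_{jk}(y)=\|y\|^{\gamma(j,k)}\psi_{jk}(y/\|y\|),
\end{align*}
where $\gamma(j,k)>0$, $\psi_{jk}$ lies between two positive constants, and $\Psi_{jk}(0)=0$.
\item[iii.)] On $B_k$, the law of $X_i$ has a continuous density $f_X$.
\item[iv.)] If $j\in J(k)$, then $s_j^2$ is continuous and positive at $(\theta_0,x_k)$.
\item[v.)] The derivatives $\partial_\theta\bar m_j(\theta,y)$ exist and are jointly continuous for $y\in\overline B_k$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{bdd_assump}
There is a constant $\overline Y$ with $|m_j(W_i,\theta)|\le\overline Y$ a.s. for each $j$ and each $\theta$ near $\theta_0$.
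\end{assumption}

The last assumption applies only to the kernel based statistic.

\begin{assumption}\label{dens_assump}
The law of $X_i$ has a bounded density $f_X$ on $\R^d$. The weights $\omega_j$ are continuous and, for some $\varepsilon>0$, $\omega_j(\theta,x)=0$ unless $x$ belongs to
$\X_\varepsilon=\{x:f_X(y)\ge\varepsilon\text{ whenever }\|y-x\|<\varepsilon\}$.
\end{assumption}

Throughout, $\gamma=\max_{j,k}\gamma(j,k)$, $\tilde J(k)=\{j\in J(k):\gamma(j,k)=\gamma\}$ and $f_k=f_X(x_k)$.

\subsection{Discussion}

These are Assumptions 3.3--3.7 of \citet{a18}, without the bound on covering numbers. The theorems below correct his statements in three places.

First, the instrument based results need $f_k>0$. His limit for variance weights is undefined otherwise, and his limit for bounded weights can be wrong (Appendix \ref{dens_example}). Second, the conclusion that an oversmoothed kernel statistic tends to zero can fail if a weight vanishes at $(\theta_0,x_k)$ without vanishing nearby (Appendix \ref{weight_example}). The original proofs tacitly exclude both situations. Third, the limits are sums over $\tilde J(k)$. His Theorem 4.1 has this form, but his Theorems 4.3 and 4.5 are printed with $J(k)$. Their proofs are written out for equal exponents, in which case the two sets agree.

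\section{Local Power Results}\label{results_sec}

Fix a vector $a$ and let $\theta_n=\theta_0+\delta^\gamma a$, where $\delta=\delta_n\to0$ is specified in each theorem. All of the limits are expressed through
\begin{align*}
L_{jk}(u,t)=\int[\Psi_{jk}(u+tz)+\beta_{jk}]K(z)\,dz,\qquad
\beta_{jk}=\partial_\theta\bar m_j(\theta_0,x_k)\,a .
\end{align*}
The substitution $y=u+tz$ turns the formulas below into those of \citet{a18}.

\subsection{Instruments with Bounded Weights}

Let
\begin{align*}
r_{\text{bdd}}(a)=\Big[\sum_k\sum_{j\in\tilde J(k)}f_\mu(x_k,0)\int_0^\infty\!\!\int|t^df_kL_{jk}(u,t)|_-^p\,du\,dt\Big]^{1/p}.
\end{align*}

\begin{theorem}\label{bdd_thm}
Let Assumptions \ref{kernel_assump}--\ref{bdd_assump} hold with each $f_k>0$, and take $\delta=n^{-1/\{2[d+\gamma+(d+1)/p]\}}$. Then $\sqrt n\,T_{\text{\rm bdd}}(\theta_n)\pto r_{\text{\rm bdd}}(a)$. Moreover, $r_{\text{\rm bdd}}(a)\to0$ as $a\to0$.
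\end{theorem}

\subsection{Instruments with Variance Weights}

Let $w_{jk}=(s_j^2(\theta_0,x_k)f_k\int K^2)^{-1/2}$ and
\begin{align*}
r_{\text{var}}(a)=\Big[\sum_k\sum_{j\in\tilde J(k)}f_\mu(x_k,0)\int_0^\infty\!\!\int|t^{d/2}w_{jk}f_kL_{jk}(u,t)|_-^p\,du\,dt\Big]^{1/p}.
\end{align*}

\begin{theorem}\label{var_thm}
Let Assumptions \ref{kernel_assump}--\ref{bdd_assump} hold with each $f_k>0$, let $n\sigma_n^2/\log n\to\infty$, and take $\delta=n^{-1/\{2[d/2+\gamma+(d+1)/p]\}}$. Then $\sqrt n\,T_{\text{\rm var}}(\theta_n)\le r_{\text{\rm var}}(a)+o_p(1)$, with equality if $\sigma_n/\delta^{d/2}\to0$. Moreover, $r_{\text{\rm var}}(a)\to0$ as $a\to0$.
\end{theorem}

\subsection{Kernel Estimates}

Let $s^*=1/(2\gamma+2d/p+d)$ and, for $t\ge0$,
\begin{align*}
r_{\text{kern}}(a,t)=\Big[\sum_k\sum_{j\in\tilde J(k)}\omega_j(\theta_0,x_k)^p\int|L_{jk}(u,t)|_-^p\,du\Big]^{1/p}.
\end{align*}

\begin{theorem}\label{kern_thm}
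Let Assumptions \ref{kernel_assump} and \ref{dgp_assump}--\ref{dens_assump} hold, with $\int K=1$ and each $\psi_{jk}$ continuous. Let $n^sh_n\to c_h>0$, where $0<s<1/d$, and take $\delta=n^{-\min\{s,\,(1-sd)/(2\gamma+2d/p)\}}$. Then $S_n=(nh_n^d)^{1/2}T_{\text{\rm kern}}(\theta_n)$ behaves as follows.
\begin{itemize}
\item[i.)] For $s>s^*$, $S_n\pto c_h^{d/2}r_{\text{\rm kern}}(a,0)$.
\item[ii.)] For $s=s^*$, $S_n\pto c_h^{d/2}r_{\text{\rm kern}}(a,c_h)$.
\item[iii.)] For $s<s^*$, $S_n\pto\infty$ if $r_{\text{\rm kern}}(a,c_h)>0$.
\item[iv.)] For $s<s^*$, $S_n\pto0$ if $r_{\text{\rm kern}}$ vanishes near $(a,c_h)$ and each $\omega_j$ with $j\in\tilde J(k)$ is either positive at $(\theta_0,x_k)$ or identically zero near it.
\end{itemize}
\end{theorem}

The conclusions about power (Theorems 4.2, 4.4 and 4.6 of \citealp{a18}) follow at once. The rejection probability tends to zero if, with probability approaching one, $\hat c_n$ exceeds a constant larger than the limit or upper bound for $S_n$. It tends to one if $\hat c_n$ converges in probability to a constant smaller than the limit of $S_n$.

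\section{Conclusion}\label{conclusion_sec}

The local power of these CvM tests can be derived from the distribution of the sample moment for each instrument separately. Dependence across instruments plays no role, which is why any bounded nonnegative kernel with bounded support and positive integral is allowed. The argument relies on $p<\infty$ and does not apply to KS statistics.

\appendix

\section{Proofs}\label{proof_sec}

I first put the three statistics in a common form. The hypotheses of the relevant theorem are in force, and $n$ is large. The letters $c$ and $C$ denote positive constants, which may change from line to line but do not depend on $(n,j,x,h)$.

For the instrument based statistics, $(x,h)$ ranges over $\|x\|<H$, $0<h<H$, where $H$ is so large that this set carries $\mu$ and $\|x_k\|<H$ for all $k$. For the kernel based statistic, $h=h_n$ and $x$ ranges over $\X_\varepsilon$. This set is bounded, since otherwise there would be infinitely many disjoint balls of radius $\varepsilon$ on which $f_X\ge\varepsilon$.

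Write $g=g_{x,h}(X_i)$ and $\xi=m_j(W_i,\theta_n)g$, and let $\sigma^2$ and $\hat\sigma^2$ be the variance and sample variance of $\xi$. Define $\hat v$, $v$ and a measure $\nu$ by
\begin{align*}
\begin{array}{l|ccc}
 &\hat v&v&d\nu\\\hline
\text{bounded weights}&1&1&d\mu\\
\text{variance weights}&\hat\sigma\vee\sigma_n&\sigma\vee\sigma_n&d\mu\\
\text{kernel}&h^{-d/2}E_ng&h^{-d/2}Eg&\omega_j(\theta_n,x)^p\,dx
\end{array}
\end{align*}
In each case $\nu$ is bounded above by a fixed finite measure. With $\hat b=\sqrt nE_n\xi/\hat v$ and $b=\sqrt nE\xi/v$, the scaled statistic and its population counterpart are
\begin{align*}
S_n=\Big[\sum_j\int|\hat b|_-^p\,d\nu\Big]^{1/p},\qquad
D_n=\Big[\sum_j\int|b|_-^p\,d\nu\Big]^{1/p}.
\end{align*}
In the kernel case, $ch^d\le Eg\le Ch^d$, $\sigma^2\le CEg$ and $|E_n\xi|\le\overline YE_ng$. Thus, in all three cases and uniformly in $(j,x,h)$,
\begin{align}\label{basic_eq}
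|\xi|\le C,\qquad \sigma\le Cv,\qquad v\le C,\qquad nv^2/\log n\to\infty,\qquad |b|+|\hat b|\le Cn .
\end{align}

The first lemma bounds the population moments from below. Let
\begin{align*}
\Phi_j(x,h)=1\wedge\min_{k:\,j\in J(k)}(\|x-x_k\|+h)^{\gamma(j,k)},
\end{align*}
where an empty minimum is $+\infty$.

\begin{lemma}\label{lower_lemma}
$E\xi\ge[c\,\Phi_j(x,h)-C\delta^\gamma]\,Eg$.
\end{lemma}

\begin{proof}
All of the instruments vanish outside one compact set. On this set,
\begin{align}\label{pointwise_eq}
\bar m_j(\theta_n,y)\ge c\,\Phi_j(y,0)-C\delta^\gamma .
\end{align}
Indeed, if $y\in\overline B_k$ with $j\in J(k)$, then $\bar m_j(\theta_0,y)\ge c\Phi_j(y,0)$, by Assumption \ref{dgp_assump}(ii) near the zeros and by compactness away from them. Passing to $\theta_n$ costs at most $C\delta^\gamma$ by part (v). Part (i) covers all other $y$.

We may assume that $Eg>0$. Let $Q$ be the probability measure with density $g_{x,h}/Eg$ relative to the law of $X_i$. I claim that $Q$ has Lebesgue density at most $Ch^{-d}$ on a fixed neighborhood of $\X_0$. In the kernel case this follows from $Eg\ge ch^d$. In the other cases, choose $\rho>0$ so that $c\le f_X\le C$ within $2\rho$ of $\X_0$. The function $M(z)=\int_{\|z'-z\|<\rho/H}K(z')\,dz'$ is continuous, and it is positive on the compact support of the measure $K(z)\,dz$. Since $K$ is bounded, $M\ge cK$ a.e. For a.e. $y$ within $\rho$ of $\X_0$, integrating over the ball of radius $h\rho/H$ about $y$ therefore gives
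\begin{align*}
Eg\ge ch^dM((y-x)/h)\ge ch^dg_{x,h}(y),
\end{align*}
which proves the claim.

By the claim, for a small fixed $\tau>0$, the balls of radius $\tau h$ about the $x_k$ have total $Q$-probability at most $C\tau^d\le1/2$. If $y$ is outside these balls and $g_{x,h}(y)>0$, then, for every $k$,
\begin{align*}
\|x-x_k\|+h\le\|y-x_k\|+(R+1)h\le C\|y-x_k\|.
\end{align*}
So $\Phi_j(y,0)\ge c\Phi_j(x,h)$ with $Q$-probability at least $1/2$. Now integrate (\ref{pointwise_eq}) against $Q$.
\end{proof}

The second lemma is the only probabilistic step.

\begin{lemma}\label{noise_lemma}
For each $\tau\in(0,1)$, $|S_n-D_n|\le\tau D_n+o_p(1)$.
\end{lemma}

\begin{proof}
Bernstein's inequality \citep[see][Chapter 2]{blm13} states that, for iid copies of a variable $\zeta$ with $|\zeta-E\zeta|\le B$ and any $u>0$,
$P(|(E_n-E)\zeta|>u)\le2\exp\{-nu^2/(2\var\zeta+2Bu/3)\}$.
If $|\zeta|\le C$ and $\var\zeta\le Cv^2$, this gives
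\begin{align}\label{bernstein_eq}
P\big(\sqrt n|(E_n-E)\zeta|/v>t\big)\le2\exp\big(-c\min\{t^2,t\sqrt nv\}\big),\qquad t>0.
\end{align}
Since $\sqrt nv\ge1$, the variable $Z=\sqrt n(E_n-E)\xi/v$ satisfies $E|Z|^{p+1}\le C$.

Taking $t=\tau\sqrt nv$ in (\ref{bernstein_eq}) and using (\ref{basic_eq}) shows that $|(E_n-E)\zeta|\le\tau v^2$ outside an event whose probability is $o(n^{-p})$, uniformly in $(j,x,h)$. In the kernel case, apply this to $\zeta=g$. For variance weights, apply it to $\zeta=\xi$ and to $\zeta=(\xi-E\xi)^2$, whose variance is at most $C\sigma^2$, and use
\begin{align*}
|\hat v^2-v^2|\le|\hat\sigma^2-\sigma^2|\le|(E_n-E)(\xi-E\xi)^2|+|(E_n-E)\xi|^2 .
\end{align*}
Either way, $|\hat v/v-1|\le C\tau$ outside the exceptional events. As $\tau$ is arbitrary, the event $A=\{|v-\hat v|>\tau\hat v\}$ has probability $o(n^{-p})$, uniformly in $(j,x,h)$. For bounded weights, $A$ is empty.

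Outside $A$, we have $\hat b=(v/\hat v)(b+Z)$ with $|v/\hat v-1|\le\tau$. The numbers $|b+Z|_-$ and $|b|_-$ differ by at most $|Z|$, and both are zero if $|Z|\le b$. Using (\ref{basic_eq}) on $A$, we obtain
\begin{align}\label{key_eq}
\big|\,|\hat b|_--|b|_-\big|\le\tau|b|_-+2|Z|I(|Z|>b)+CnI(A).
\end{align}
The last term has $p$th moment tending to zero uniformly. The middle term has $p$th moment at most $C/(1\vee b)$, and it is zero if $Eg=0$. Otherwise, Lemma \ref{lower_lemma} gives
\begin{align*}
b\ge[c\,\Phi_j(x,h)-o(1)]\sqrt n\,Eg/v\to\infty
\end{align*}
for each fixed $(x,h)$ in the instrument cases, and for each fixed $x\notin\X_0$ in the kernel case. By Fubini's theorem and dominated convergence, the $L^p(\nu)$ norms of both terms are $o_p(1)$. Minkowski's inequality finishes the proof.
\end{proof}

The third lemma expands the population moments in the coordinates $x=x_k+\delta u$, $h=\delta t$.

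\begin{lemma}\label{expansion_lemma}
Let $j\in J(k)$ and $f_k>0$. Uniformly for bounded $(u,t)$ with $t>0$,
\begin{align*}
Eg=h^d\Big[f_k\int K+o(1)\Big],\qquad \sigma^2=h^d[w_{jk}^{-2}+o(1)],
\end{align*}
and, if $j\in\tilde J(k)$, $E\xi=\delta^\gamma h^d[f_kL_{jk}(u,t)+o(1)]$.
\end{lemma}

\begin{proof}
In $Eg$, $E\xi$ and $E\xi^2$, condition on $X_i=y$ and substitute $y=x_k+\delta(u+tz)$, so that $g=K(z)$ and $dy=h^d\,dz$. By Assumption \ref{dgp_assump}(ii)--(v) and the mean value theorem, $f_X(y)\to f_k$, $s_j^2(\theta_n,y)\to s_j^2(\theta_0,x_k)$ and
\begin{align*}
\bar m_j(\theta_n,y)=\delta^{\gamma(j,k)}[\Psi_{jk}(u+tz)+o(1)]+\delta^\gamma[\beta_{jk}+o(1)],
\end{align*}
uniformly for bounded $(u,t,z)$. Integrate over $z$, and note for $\sigma^2$ that $(E\xi)^2=o(h^d)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{bdd_thm}, \ref{var_thm} and \ref{kern_thm}]
By Lemma \ref{noise_lemma}, it suffices to prove the assertions with $D_n$ in place of $S_n$. By Lemma \ref{lower_lemma}, $|E\xi|_-\le C\delta^\gamma Eg$, and $b\ge0$ unless
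\begin{align}\label{support_eq}
\|u\|+t\le C\delta^{\gamma/\gamma(j,k)-1}
\end{align}
in the coordinates around some $x_k$ with $j\in J(k)$. The right hand side is constant if $j\in\tilde J(k)$ and tends to zero otherwise. Taking fixed disjoint balls about the $x_k$, we can thus write $D_n^p$ as a sum of integrals, one for each pair $(j,k)$ with $j\in J(k)$, whose integrands vanish outside (\ref{support_eq}).

Fix such a pair. In the kernel case, $t=h_n/\delta\to t_*$, where $t_*=0$ if $s>s^*$ and $t_*=c_h$ otherwise, and $L_{jk}$ is continuous. For variance weights, suppose first that $\sigma_n/\delta^{d/2}\to0$, so that $v=\sigma$ eventually at each fixed $(u,t)$ with $t>0$. Define $N_n$ by the first column of the following table. The second column follows from Lemma \ref{expansion_lemma} for $j\in\tilde J(k)$, and the third from continuity of $f_\mu$ and $\omega_j$.
\begin{align*}
\begin{array}{l|ccc}
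 &N_n&\lim b/N_n&d\nu\\\hline
\text{bounded}&\sqrt n\,\delta^{\gamma+d}&t^df_kL_{jk}(u,t)&\delta^{d+1}[f_\mu(x_k,0)+o(1)]\,du\,dt\\
\text{variance}&\sqrt n\,\delta^{\gamma+d/2}&t^{d/2}w_{jk}f_kL_{jk}(u,t)&\delta^{d+1}[f_\mu(x_k,0)+o(1)]\,du\,dt\\
\text{kernel}&(nh_n^d)^{1/2}\delta^\gamma&L_{jk}(u,t_*)&\delta^d[\omega_j(\theta_0,x_k)^p+o(1)]\,du
\end{array}
\end{align*}
For every $j\in J(k)$, the bound $|E\xi|_-\le C\delta^\gamma Eg$ gives $|b|_-/N_n\le C$ on (\ref{support_eq}). This is direct in the kernel case, and uses $Eg\le Ch^d$ and $\sigma\ge ch^{d/2}$ from Lemma \ref{expansion_lemma} in the others. Dominated convergence therefore applies, and pairs with $j\notin\tilde J(k)$ contribute zero in the limit. (In the kernel case, the second column is needed only if $\omega_j(\theta_0,x_k)>0$, which ensures $f_k\ge\varepsilon$.)

In the instrument cases, $N_n\delta^{(d+1)/p}=1$ by the choice of $\delta$, so $D_n\to r_{\text{bdd}}(a)$ or $r_{\text{var}}(a)$. Without the condition $\sigma_n/\delta^{d/2}\to0$, replacing $v$ by $\sigma$ can only increase $|b|_-$, and the same calculation gives $\limsup D_n\le r_{\text{var}}(a)$. The limiting integrals are finite, and their integrands are nonincreasing and continuous in $\beta_{jk}$ and vanish at $\beta_{jk}=0$. They therefore tend to zero as $a\to0$. This proves Theorems \ref{bdd_thm} and \ref{var_thm}.

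In the kernel case,
\begin{align*}
D_n=(nh_n^d)^{1/2}\delta^{\gamma+d/p}\,[r_{\text{kern}}(a,t_*)+o(1)].
\end{align*}
The leading factor tends to $c_h^{d/2}$ if $s\ge s^*$ and to infinity if $s<s^*$. This gives parts (i)--(iii) of Theorem \ref{kern_thm}.

For part (iv), I show that $D_n=0$ eventually. Pairs with $j\notin\tilde J(k)$ contribute nothing, since $t\to c_h>0$ rules out (\ref{support_eq}). Neither do pairs whose weight vanishes near $(\theta_0,x_k)$. For any other pair, $L_{jk}(\cdot,c_h)>0$. This is clear if $\beta_{jk}\ge0$. If $\beta_{jk}<0$, choose $\tau>0$ with $r_{\text{kern}}((1+\tau)a,c_h)=0$; then $L_{jk}(\cdot,c_h)+\tau\beta_{jk}\ge0$ everywhere, by continuity. Since $b/N_n$ converges to the positive continuous function $L_{jk}(\cdot,c_h)$ uniformly on bounded sets, $b>0$ throughout (\ref{support_eq}) for large $n$.
\end{proof}

\section{Counterexamples}\label{example_sec}

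These examples are not used in the proof. In both, $d=d_Y=p=a=1$, $\theta_0=0$, $K$ is the indicator of $[0,1]$, and $m(W_i,\theta)=|X_i|-\theta+e_i$, where $e_i$ is a fair random sign independent of $X_i$. Thus $\X_0=\{0\}$ and $\gamma=1$. Both have $\theta_n=\delta=n^{-1/8}$ and satisfy the assumptions of the corresponding theorem in \citet{a18}.

\subsection{A Vanishing Density}\label{dens_example}

Let $f_X(y)$ be proportional to $y^8$ on $[-1,0]$ and to $y^{1/2}$ on $[0,1]$, and let $f_\mu(0,0)>0$. Since $f_X(0)=0$, we have $r_{\text{bdd}}(a)=0$. Consider the intervals $[x,x+h]$ with $-\tau\delta^{1/4}\le x\le0$ and $\delta/2\le x+h\le\delta$. For a small fixed $\tau>0$, each has
\begin{align*}
E\xi\le C\int_0^{\tau\delta^{1/4}}y^9\,dy-c\,\delta\int_0^{\delta/2}y^{1/2}\,dy\le-c\,\delta^{5/2},
\end{align*}
and together they have $\mu$-measure at least $c\delta^{5/4}$. Hence $D_n\ge c\sqrt n\,\delta^{15/4}=c\delta^{-1/4}$. Since $E|S_n-D_n|\le\int\sigma\,d\mu\le C$, we get $\sqrt n\,T_{\text{bdd}}(\theta_n)\pto\infty$. So the condition $f_k>0$ cannot be omitted from Theorem \ref{bdd_thm}.

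\subsection{A Vanishing Weight}\label{weight_example}

Let $X_i$ be uniform on $[-1,1]$, let $\omega(\theta,x)=\max\{0,\min\{|x|,1/2-|x|\}\}$, and let $h_n=n^{-1/8}$, so that $s<s^*=1/5$. Since $\omega(0,0)=0$, the function $r_{\text{kern}}$ is identically zero. However, $E\xi/Eg\le-\delta/2$ for $-\delta\le x\le0$, so
\begin{align*}
D_n\ge(n\delta)^{1/2}\,\frac\delta2\int_{-\delta}^0|x|\,dx=\frac{\delta^{-1/2}}4 .
\end{align*}
Lemma \ref{noise_lemma}, which does not use positivity of the weight, gives $S_n\pto\infty$. So the condition on the weights cannot be omitted from Theorem \ref{kern_thm}(iv).

\end{document}
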